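\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\OU}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Cost of Correlation Sign Ambiguity in Gaussian Trees:\\ A Sharp All-or-Nothing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much information about the root of a deep latent Gaussian tree is lost when the correlation signs are unknown. The tree is $d$-ary, each edge has correlation $\pm\rho$, and the leaves are sampled $N$ times. With known signs, information survives to infinite depth exactly when $\epsilon=d\rho^2-1$ is positive. We prove that unknown signs create a second threshold, which as $\epsilon\downarrow0$ lies at
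\[
N_*=\frac{2(d-1)^2}{d}\,\frac{\log(1/\epsilon)}{\epsilon^2}.
\]
With at most $(1-\delta)N_*$ samples, the information about the root tends to zero with the depth. With at least $(1+\delta)N_*$ samples, a fraction $1-\delta$ of the known-sign information survives, and a linear-time decoder extracts it. The decoder succeeds although, for every $N$, the sign of the correlation between two distant leaves is asymptotically unpredictable.
\end{abstract}

\section{Introduction}

Let $\X$ be the observed variables of a latent Gaussian tree, $\mathbf Y$ its hidden variables, and $\B$ a vector of signs that fixes the direction of every edge correlation. Moharrer, Wei, Amariucai and Deng \cite{source} proposed to measure the information that is lost because $\B$ is unknown. They showed that $k$ hidden nodes give $2^k$ sign patterns with the same output density, and they related the loss to the rate of the Gaussian input needed to synthesize $\X$. They continued this study for general layered trees in \cite{layered}.

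Both papers start from the exact covariance matrix of $\X$, so the signs of the correlations between outputs are taken as given. In a deep tree these correlations are exponentially small in the distance. An observer with $N$ samples must infer the signs and the hidden variables together, and errors in one task affect the other at every layer.

When all parameters are known, the root remains correlated with the leaves exactly above the Kesten--Stigum bound $d\rho^2=1$. See \cite{ks,ekps} for discrete models and Mossel, Roch and Sly \cite{mrs} for Gaussian ones. The latter paper also infers hidden states from estimated parameters in this regime, using $O(\log^2n)$ samples for $n$ leaves. Other work on unknown parameters or an unknown tree \cite{choi,choo,km} likewise lets the number of samples grow with $n$. To our knowledge, it was not known whether missing signs can destroy all information above the Kesten--Stigum bound, or how many samples prevent this.

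In this paper we answer both questions for regular trees, with the exact leading constant near the bound. As an example, take the binary tree with $2\rho^2=1+\epsilon$. If the signs are known, $N$ samples carry about $N\epsilon$ nats on the root at any depth. If they are unknown and $N$ is slightly below $\epsilon^{-2}\log(1/\epsilon)$, all of this is lost. If $N$ is slightly above that value, almost none of it is lost.

The following heuristic explains the threshold. Even when every other sign is known, the sign of one deep edge is decided wrongly with probability $p\approx\exp(-Nd\epsilon^2/(2(d-1)^2))$. Such errors replace $\rho$ by $\rho(1-2p)$, so the signal should survive when $p\ll\epsilon$. The proof has to overcome two difficulties. The converse must cover estimators that never decide any sign, and must show that the information tends to zero and is not merely small. The decoder must attain the error probability $p$ without knowing the other signs, while its own errors feed into later decisions.

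The mechanism resembles the discontinuous transition in borderline long-range and hierarchical Ising models \cite{thouless,dyson}, although we use no result about them. Aligning signs block by block at increasing scales appears in group synchronization \cite{sync}. Our converse uses posterior replicas, a standard device for spin glasses \cite{nishimori}. Its last step is a local stability argument in the spirit of Janson and Mossel \cite{jm}, carried out with Sibson's information of order two \cite{sibson}.

Section~\ref{sec:model} describes the model and shows that long-range signs are always lost. Section~\ref{sec:main} presents the threshold, the converse and the decoder. Section~\ref{sec:end} concludes, and the longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{The signal model with unknown signs}

Fix $d\ge2$ and $0<\rho<1$, and put $\lambda=d\rho^2=1+\epsilon$. Consider the complete $d$-ary tree of depth $h\geq1$ with root $o$. Heights are counted from the leaves. Each vertex carries a vector $W_v\in\mathbb R^N$ whose coordinates are $N$ independent samples:
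\[
W_o\sim\mathcal N(0,I_N),\qquad W_v=\rho W_{\mathrm{parent}(v)}+\sqrt{1-\rho^2}\,Z_v,
\]
with independent standard Gaussian vectors $Z_v$. Let $\B=(B_v)$ be independent uniform signs, independent of these vectors. Set
\[
Y_v=B_vW_v,\qquad \X_h=(Y_u: u\text{ a leaf}).
\]
Given $\B$, the coordinates of $(Y_v)$ are $N$ samples of the Gaussian tree with edge correlations $\rho B_uB_v$. The edge signs $B_uB_v$ are independent and uniform, and are shared by all samples. This is the sign model of \cite{source}, except that the signs at the outputs are unknown too.

We study
\[
I_h(N)=I(Y_o;\X_h),\qquad I(N)=\lim_{h\to\infty}I_h(N),\qquad I^\circ(N)=\lim_{h\to\infty}I(Y_o;\X_h|\B).
\]
The first limit exists because $Y_o-\X_h-\X_{h+1}$ is a Markov chain. Since $Y_o$ and $\B$ are independent, the loss caused by the signs is $I^\circ(N)-I(N)=\lim_h I(Y_o;\B|\X_h)$.

Negating all $W_v$ and all $B_v$ shows that the posterior of $W_o$ given $\X_h$ is even. Hence $(Y_o,\X_h)$ and $(W_o,\X_h)$ have the same law. Since different coordinates of $W_o$ are independent,
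\begin{equation}\label{eq:super}
I(N_1+N_2)\ge I(N_1)+I(N_2).
\end{equation}
Logarithms are natural, and $\gamma$ denotes the standard Gaussian measure on $\mathbb R^N$. A quantity is \emph{negligible} if it is $O(\epsilon^k)$ for every fixed $k$ as $\epsilon\downarrow0$.

\subsection{Properties of the tree with known signs}

It is convenient to allow noise at the leaves. In the \emph{model with leaf quality} $q_0\in(0,1]$, a leaf $u$ carries $M_u=\sqrt{q_0}\,W_u+\sqrt{1-q_0}\,Z'_u$ with fresh Gaussian noise, and we observe $\X=(B_uM_u)_u$. The original model has $q_0=1$. For a vertex $v$, let $y_v$ be the array of the vectors $M_u$ at the leaves below $v$. Let $M_v$ be their sum, scaled to have law $\gamma$.

\begin{lem}\label{lem:basic}
(1) If $v$ has height $j$, then $M_v=\sqrt{q_j}\,W_v+\sqrt{1-q_j}\,Z'_v$, where $Z'_v\sim\gamma$ depends only on noise inside the subtree, and
\begin{equation}\label{eq:q}
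\frac1{q_{j+1}}=\frac1{\lambda q_j}+\frac{d-1}{d}.
\end{equation}
Moreover $M_v=a_j\sum_iM_i$, summed over the children of $v$, with $da_j^2\le1$.

(2) The array $y_v$ is the sum of its average, a multiple of $M_v$, and a centered Gaussian residual. The residual is invariant in law under orthogonal maps of $\mathbb R^N$. It is independent of $M_v$, $W_v$ and all variables outside the subtree.

(3) Jointly with $W_o$, the data $\X$ can be simulated from the data of the model with depth $h-j$ and leaf quality $q_j$.
\end{lem}

\begin{proof}
Per coordinate, the sum of the $M_i$ over $d$ siblings of height $j$ has variance $d+d(d-1)\rho^2q_j$, and covariance $d\rho\sqrt{q_j}$ with the parent. This gives (1). Subtracting the average from $y_v$ cancels the contribution of $W_v$, and by symmetry of the leaves the remainder is uncorrelated with the average. This gives (2). For (3), start from $\pm M_v$ at each vertex of height $j$, rebuild the array with a fresh residual, and multiply every leaf by a fresh sign.
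\end{proof}

By \eqref{eq:q}, $q_j\to0$ if $\epsilon\le0$. If $\epsilon>0$, then $q_j$ converges monotonically to
\begin{equation}\label{eq:fixed}
q=\frac{d\epsilon}{(d-1)(1+\epsilon)},\qquad\text{and}\qquad I^\circ(N)=\frac N2\log\frac1{1-q}.
\end{equation}
This is the known-sign threshold of \cite{mrs}.

For a family $D$ of Gaussian observations, let $\nu(v;D)$ be the variance per coordinate of $\E[W_v|D]$. Moving $v$ across one edge away from $D$ multiplies $\nu$ by $\rho^2$. For families that are conditionally independent given $W_v$, the ratio $\nu/(1-\nu)$ is additive, so $\nu$ is subadditive.

Now take a path $x_0,\dots,x_m$. Let $D$ consist of an observation of $W_{x_m}$ that explains variance $\tau$, together with the arrays of subtrees hanging from the path, at most $d-1$ per vertex. If the roots of those subtrees all have $q_j\le\bar q$, the two rules give
\begin{equation}\label{eq:nu}
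\nu(x_0;D)\le\rho^{2m}\tau+\chi\bar q,\qquad \chi=\frac{(d-1)\rho^2}{1-\rho^2}.
\end{equation}
If nothing hangs from $x_0$, then $\chi$ can be replaced by $\rho^2\chi$. Note that $\chi\to1$ as $\epsilon\to0$. Finally, if $v$ separates $D^-$ from $D^+$, their cross-covariance has rank one, with squared canonical correlation $\nu(v;D^-)\nu(v;D^+)$.

\subsection{Properties of the sign vector $\B$}

Let $p_N(r)=\PP(\ip\xi{\xi'}<0)$, where $\xi,\xi'\sim\gamma$ have coordinatewise correlation $r\in[0,1)$. This is the error probability for deciding the sign of one correlation. It equals $\E\,Q(r|\xi|/\sqrt{1-r^2})$, where $Q$ is the Gaussian tail function, so it decreases in $r$. The bound $Q(x)\ge e^{-x^2/2}/(3(1+x))$, a rescaling of $\xi$, and Jensen's inequality give
\begin{equation}\label{eq:p}
p_N(r)\ge\frac{(1-r^2)^{N/2}}{3(1+r\sqrt N)}.
\end{equation}
The next theorem, proved in Appendix~\ref{app:path}, says that these errors accumulate along a path for every estimator.

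\begin{thm}\label{thm:path}
Suppose $q_j\le\bar q$ for all $j$. Let $u$ be a leaf and $v$ its ancestor of height $T$. Let $\mathcal G$ be generated by $\X$ and the signs of all leaves not below $v$. Then for every integer $m\ge1$,
\[
\E\big|\E[B_u|\mathcal G]\big|\le\big(1-2p_N(r)+2\rho^m\big)^{\lfloor T/(4m)\rfloor},
\]
where $r^2=\min\{\rho^2,\ (\rho^{2m}+\chi\bar q)(\rho^{2m}+\rho^2\chi\bar q)\}$.
\end{thm}

In particular, fix $N$ and $\rho$ and choose $m$ with $2\rho^m\le p_N(\rho)$. The advantage over a coin toss in guessing the sign of the correlation between two leaves then decays exponentially in their distance.

\section{Main Results}\label{sec:main}

\subsection{The number of samples at which the information is lost}

Define
\begin{equation}\label{eq:Nstar}
N_*=\frac{2(d-1)^2}{d}\,\frac{\log(1/\epsilon)}{\epsilon^2},\qquad\text{so that}\qquad \frac{N_*q^2}{2d}=(1+o(1))\log\frac1\epsilon .
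\end{equation}

\begin{thm}\label{thm:main}
For every $d\ge2$ and $\delta\in(0,1)$ there is $\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$.

(1) If $N\le(1-\delta)N_*$, then $I(N)=0$.

(2) If $N\ge(1+\delta)N_*$, then $I(N)\ge(1-\delta)I^\circ(N)$.
\end{thm}

Let $N_c$ be the least $N$ with $I(N)>0$. Theorem~\ref{thm:main} gives $N_c/N_*\to1$ as $\epsilon\downarrow0$. Away from the Kesten--Stigum bound we have the following complement, proved in Appendix~\ref{app:finite}.

\begin{prop}\label{prop:finite}
$N_c$ is finite if and only if $d\rho^2>1$.
\end{prop}

\begin{rmk}
Solving $N=N_*$ for $\epsilon$ shows that the unknown signs move the critical value of $d\rho^2$ from $1$ to $1+(1+o(1))(d-1)\sqrt{\log N/(dN)}$. This shift is not visible in a linearization. The Markov chain $\pm W_v$ has second eigenvalue $\rho^2$ for every $N$, so its own Kesten--Stigum condition is $d\rho^4>1$.
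\end{rmk}

\begin{rmk}
In \cite{source}, the rate of a Gaussian input is governed by its mutual information with the output, averaged over the signs. If sign inputs at all vertices are held fixed for $N$ channel uses, the corresponding quantity for the top layer is $I_h(N)/N$. In case (1), Pinsker's inequality shows that a single root codeword synthesizes the law of $\X_h$ with total variation error tending to zero with $h$. In case (2), the signs reduce this quantity by at most a fraction $\delta$ in the limit.
\end{rmk}

\subsection{Loss of all information below the threshold}

For $s\in[0,1]$ let $\OU_sF(w)=\E F(\sqrt s\,w+\sqrt{1-s}\,Z)$ with $Z\sim\gamma$. This operator multiplies Hermite polynomials of degree $k$ by $s^{k/2}$. Let $f_h$ be the posterior density of $W_o$ given $\X_h$, with respect to $\gamma$. Fix a power $L=d^\ell\ge500$, and put
\[
\bar q=(1+\epsilon)q,\qquad \tau=L\bar q,\qquad U=\sqrt\tau\,W_o+\sqrt{1-\tau}\,Z,
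\]
with $Z$ independent of everything else. The posterior density of the weak probe $U$ is $\OU_\tau f_h$.

The converse has two steps. First, over about $\epsilon^{-1+\delta/2}$ layers the signs are lost before the signal has had time to grow. This leaves the posterior of $U$ nearly flat.

\begin{lem}\label{lem:flat}
Let $N=\lfloor(1-\delta)N_*\rfloor$ and let $\epsilon$ be small enough. Then for all large $h$,
\begin{equation}\label{eq:cube}
\E\int(\OU_\tau f_h)^3\,d\gamma\le2 .
\end{equation}
\end{lem}

Second, a bounded third moment is enough for the evenness of the posterior to force a contraction. We measure information by
\[
\Phi_h=\E\|\OU_\tau f_h\|_{L^2(\gamma)}-1\ \ge0 .
\]
The norm is not squared, so the normalizing constant in Bayes' rule will cancel exactly.

\begin{lem}\label{lem:contract}
Let $\epsilon$ be small enough, and suppose that \eqref{eq:cube} holds for all large $h$. Then $\Phi_{h+\ell}\le\Phi_h/2$ for all large $h$, and $I(N)=0$.
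\end{lem}

The lemmas are proved in Appendices~\ref{app:flat} and~\ref{app:contract}. Since $I(N)$ is nondecreasing by \eqref{eq:super}, they prove part (1) of Theorem~\ref{thm:main}.

\subsection{Layered decoding above the threshold}\label{sec:decoder}

The decoder first replaces each observed vector $Y_u$ by $\sqrt q\,Y_u+\sqrt{1-q}\,Z$, with fresh noise. This produces the model with leaf quality $q$, in which $q_j=q$ at every height. For distinct vertices $i,j$ of equal height, $M_i$ and $M_j$ then have correlation
\[
J_{ij}=q\rho^{\mathrm{dist}(i,j)} .
\]
Choose a new constant $L=d^\ell$ depending on $\delta$. Assume that $h\ge2\ell$ is a multiple of $\ell$; otherwise simulate further layers from the data before adding the noise. Keep only the vertices whose height is a multiple of $\ell$. They form an $L$-ary tree. Here and in Appendices~\ref{app:decoder} and~\ref{app:finite}, the words \emph{level}, \emph{child} and \emph{grandchild} refer to that tree.

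Each internal vertex $v$ produces a list of unit vectors $z_u$, one for each child $u$. At level $1$ these are the normalized observations. At higher levels, $v$ collects from the lists of its children the $L^2$ \emph{inputs} $z_i$, indexed by its grandchildren. It chooses signs $\sigma$ that maximize
\begin{equation}\label{eq:objective}
\sum_{i<j}\sigma_i\sigma_jJ_{ij}\ip{z_i}{z_j},
\end{equation}
and lets $z_u$ be the unit vector along $\sum_{i\text{ child of }u}\sigma_iz_i$. The root outputs the unit vector $\zeta$ along the sum of $\sigma_iz_i$ over all its inputs.

Thus the decoder examines $2\ell$ layers but commits only to the lower $\ell$. This lets each decision use nearly all the evidence on both sides of an edge, which is needed for the sharp constant. The total cost is $O(Nd^h)$ arithmetic operations, with a constant depending on $d$ and $\delta$.

\begin{thm}\label{thm:decoder}
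For every $\delta\in(0,1)$ there is $\ell$ such that, for small $\epsilon$, for $(1+\delta)N_*\le N\le5N_*$ and for all $h$,
\[
\E|\ip\zeta{W_o}|\ge(1-\delta/4)\sqrt{Nq}.
\]
\end{thm}

The proof is in Appendix~\ref{app:decoder}.

\begin{proof}[Proof of part (2) of Theorem~\ref{thm:main}]
Let $c=\E|\ip\zeta{W_o}|$ and let $S$ be the sign of $\ip\zeta{W_o}$. Then $\E|W_o-cS\zeta|^2=N-c^2$. The Gaussian maximum entropy bound gives
\begin{equation}\label{eq:info}
I_h(N)\ge I(W_o;S\zeta)-\log2\ge\frac N2\log\frac N{N-c^2}-\log2\ge\frac{c^2}2-\log2 .
\end{equation}
In the range of Theorem~\ref{thm:decoder} we have $Nq\to\infty$ and $I^\circ(N)=(1+o(1))Nq/2$, so the claim follows there. Split any larger $N$ into parts in that range, and use \eqref{eq:super} and the linearity of $I^\circ$.
\end{proof}

\section{Conclusion}\label{sec:end}

Near the Kesten--Stigum bound, unknown correlation signs cost either all of the information about the root or almost none of it, and the change occurs at $(1+o(1))N_*$ samples. A linear-time decoder attains this threshold. Our results concern regular trees with one correlation magnitude. The sharp constant for irregular trees, and the exact value of $N_c$ for fixed $\rho$, remain open.

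\appendix

\section{Proof of Theorem \ref{thm:path}}\label{app:path}

Let $v_j$ be the ancestor of $u$ of height $j$. For $0\le k<\lfloor T/(4m)\rfloor$ put
\[
a_k^-=v_{4mk+m},\qquad c_k=v_{4mk+2m},\qquad a_k^+=v_{4mk+3m},
\]
and let $S_k$ be the sign of the edge from $c_k$ to its parent. In addition to $\X$, reveal $B_o$, all vectors $Y_{a_k^\pm}$, and all edge signs other than the $S_k$. This information contains $\mathcal G$, and $B_u$ is a known sign times $\prod_kS_k$.

The vertices $a_k^\pm$ cut the tree into pieces, and the likelihood factors over the pieces. Hence the $S_k$ are conditionally independent. Besides the known signs, the posterior of $S_k$ involves only $Y_{a_k^\pm}$ and the leaves that hang from the path strictly between $a_k^-$ and $a_k^+$.

Divide these observations into the part $D^-$ below $c_k$ and the remainder $D^+$. Changing $S_k$ negates their cross-covariance and leaves both marginals unchanged. By \eqref{eq:nu}, and since $\nu(c_k;D^+)\le\rho^2$, their canonical correlation $r_k$ is at most $r$. If $\xi,\xi'$ are the canonical variables, the absolute posterior mean of $S_k$ is
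\[
b_k=\big|\tanh\big(r_k\ip\xi{\xi'}/(1-r_k^2)\big)\big|,\qquad\text{and}\qquad \E b_k=1-2p_N(r_k)\le1-2p_N(r).
\]
By Jensen's inequality, it suffices to bound $\E\prod_kb_k$.

The variable $b_k$ is a function of the vectors $W$ and $M$ in its own piece, and does not depend on $\B$. The sequence $(W_{v_j})$ is a stationary Markov chain, and given it the hanging subtrees are independent. Define $A_kF(w)=\E[b_kF(W_{a_k^+})\mid W_{a_k^-}=w]$, a contraction on $L^2(\gamma)$. With $G=\OU_{\rho^{2m}}$,
\[
\E\prod_kb_k=\Big\langle1,\prod_k(GA_kG)\,1\Big\rangle .
\]
If $\Pi$ is the projection onto constants, then $\|G-\Pi\|=\rho^m$ and $\|\Pi A_k\Pi\|=\E b_k$. Therefore $\|GA_kG\|\le\E b_k+2\rho^m$, which proves the theorem. \qed

\section{Proof of Lemma \ref{lem:flat}}\label{app:flat}

Put $T=\lceil\epsilon^{-1+\delta/2}\rceil$ and $m=\lceil\log^2(1/\epsilon)\rceil$. For large $h$ we have $q_{h-2T}\in[q,\bar q]$. By Jensen's inequality, more informative data can only increase the left side of \eqref{eq:cube}. By Lemma~\ref{lem:basic}(3), we may therefore work in a model of depth $2T$ in which all $q_j$ lie in $[q,\bar q]$.

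Let $y=y_o$, and let $y'$ be a conditionally independent copy of $y$ given $\X$. Primes denote functions of $y'$. At each leaf, $M'_u=\omega_uM_u$ with $\omega_u=B_uB'_u$. We first show that the overlap $R=\ip{M_o}{M'_o}/N$ is small.

Expand $M_v=a_j\sum_iM_i$ from the root downwards, and separate the diagonal and off-diagonal terms at each vertex. Since $da_j^2\le1$, Minkowski's inequality gives, for every fixed even $k$,
\begin{equation}\label{eq:R}
\|R\|_k\le\|\bar\omega\|_k+O(N^{-1/2})+2Td\max_{i\ne j\text{ siblings}}\big\|\ip{M_i}{M'_j}/N\big\|_k .
\end{equation}
Here $\bar\omega$ is the average of $\omega_u$ over the leaves, and the middle term comes from replacing $|M_u|^2/N$ by $1$.

\emph{Step 1: the leaf term.} The moment $\E\bar\omega^k$ is the average of $\E\big(\E[B_{u_1}\cdots B_{u_k}|\X]\big)^2$ over all $k$-tuples of leaves. For all but a fraction $kd^{-T}$ of the tuples, none of $u_2,\dots,u_k$ lies below the ancestor of $u_1$ of height $T$. For such a tuple the term is at most $\E|\E[B_{u_1}|\mathcal G]|$.

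In Theorem~\ref{thm:path} we now have $r^2=(1+o(1))q^2/d$. So $p_N(r)\ge\epsilon^{1-\delta+o(1)}$ by \eqref{eq:p} and \eqref{eq:Nstar}, while $\rho^m$ is negligible. The bound of the theorem is at most $\exp(-\epsilon^{-\delta/2+o(1)})$. Hence $\|\bar\omega\|_k$ is negligible.

\emph{Step 2: the sibling terms.} Let $P_1$ be the law of $y$. Let $P_0$ be the product of its marginals on the leaves below $i$ and on the other leaves, and put $\Lambda=dP_1/dP_0$. By \eqref{eq:nu}, the canonical correlation between these two sets of leaves is at most $\bar q$. Thus
\[
\E_{P_1}\Lambda\le(1-\bar q^2)^{-N}=\epsilon^{-O(1)} .
\]
Extend each of $P_0,P_1$ to a law of $(y,\X,y')$, drawing $y'$ from the corresponding posterior. By Bayes' rule, the extended laws have likelihood ratio $\Lambda(y)\Lambda(y')/\Lambda_0(\X)$, where $\Lambda_0$ is the likelihood ratio of $\X$. Under $P_1$, both $y$ and $y'$ have the original law, and $P_1(\Lambda_0<e^{-m})\le e^{-m}$. By Markov's inequality, the ratio exceeds $e^{3m}$ with negligible $P_1$-probability.

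Under $P_0$, the vectors $M_i$ and $M'_j$ are independent with law $\gamma$. A Chernoff bound gives $P_0(|\ip{M_i}{M'_j}|>m\sqrt N)\le2e^{-m^2/4}$. So this event is negligible under $P_1$ as well. Since $\ip{M_i}{M'_j}/N$ has bounded moments of every order, its $L^k$ norm is at most $2m/\sqrt N=\epsilon^{1-o(1)}$.

Now \eqref{eq:R} gives $\|R\|_k\le\epsilon^{\delta/3}$ for every fixed even $k$ and small $\epsilon$. Therefore
\begin{equation}\label{eq:tail}
\PP(|R|>\epsilon^{\delta/4})\quad\text{is negligible.}
\end{equation}

\emph{Step 3: the third moment.} Given $(y,\X)$, the probe has law $\mathcal N(\sqrt t\,M_o,(1-t)I_N)$, where $t=\tau q_{2T}$. Note that $tN=O(\log(1/\epsilon))$ and $t^2N\to0$. Let $M^1,M^2,M^3$ be conditionally independent copies of $M_o$ given $\X$. Expanding the cube and integrating shows that the left side of \eqref{eq:cube} equals $\E K(M^1,M^2,M^3)$. Here $K$ is the density, with respect to $\gamma^{\otimes3}$, of three standard Gaussian vectors with pairwise correlation $t$.

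For $t\le1/2$, the corresponding $3\times3$ covariance matrix has determinant at least $1-3t^2$. Its inverse has diagonal entries at least $1$, and off-diagonal entries of absolute value at most $t$. Hence
\[
K\le(1-3t^2)^{-N/2}\exp\Big(t\sum_{a<b}|\ip{M^a}{M^b}|\Big),
\]
and H\"older's inequality gives $\E K\le(1+o(1))\,\E e^{3tN|R|}$. The event $|R|\le\epsilon^{\delta/4}$ contributes at most $1+o(1)$ to the last expectation. Its complement contributes $o(1)$, by \eqref{eq:tail}, Cauchy--Schwarz and
\[
\E e^{6tN|R|}\le\E e^{6t|M_o|^2}=(1-12t)^{-N/2}=\epsilon^{-O(1)}.
\]
This proves \eqref{eq:cube}. \qed

\section{Proof of Lemma \ref{lem:contract}}\label{app:contract}

Norms of functions are taken with respect to $\gamma$. We use two cases of Nelson's hypercontractive inequality \cite{nelson}:
\[
\|\OU_{1/3}F\|_4\le\|F\|_2,\qquad \|\OU_{1/3}F\|_2\le\|F\|_{4/3}.
\]
For a probability density $g$, H\"older's inequality gives $\|g\|_{4/3}^2\le\|g\|_2$. Hence
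\begin{equation}\label{eq:hyper}
\|\OU_{1/3}g-1\|_2^2\le\|g\|_2-1 .
\end{equation}
The squared norm of the degree-$k$ Hermite part of $f_h$ has expectation
\begin{equation}\label{eq:hermite}
w_{h,k}\le\binom{N+k-1}{k}q_h^k,
\end{equation}
because $\E[H(W_o)|\X_h]=q_h^{k/2}\E[H(M_o)|\X_h]$ for each Hermite polynomial $H$ of degree $k$. In particular $\E\|f_h\|_2^2$ and $\Phi_h$ are finite.

Take $h$ so large that $q_h\le\bar q$ and \eqref{eq:cube} holds at depth $h+\ell$. In the tree of that depth, let $v_1,\dots,v_L$ be the vertices of height $h$, and let $X_j$ be the data below $v_j$. Put $D_j=(X_1,\dots,X_j)$, and let $g_j$ be the posterior density of $U$ given $D_j$. Thus $g_0=1$ and $g_L=\OU_\tau f_{h+\ell}$.

Fix $j$. Let $1+\varphi_x$ be the posterior density of $W_{v_j}$ given $X_j=x$, and define
\[
\psi_x=\E[\varphi_x(W_{v_j})\mid U,D_{j-1}],
\]
with $x$ held fixed. Given $W_{v_j}$, the data $X_j$ are independent of $(U,D_{j-1})$. So $(U,D_{j-1},X_j)$ has density $g_{j-1}(1+\psi_x)$ with respect to the product of its three marginals. Dividing by the density of $(D_{j-1},X_j)$ gives $g_j$, and this divisor cancels when we take the expected norm:
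\[
\E\|g_j\|_2=\E_x\E_D\|g_{j-1}+g_{j-1}\psi_x\|_2 .
\]
On the right, $x$ and $D=D_{j-1}$ are drawn independently from their marginals.

In a Hilbert space, $\|a+b\|\le\|a\|+\ip ab/\|a\|+\|b\|^2/2$ whenever $\|a\|\ge1$. Apply this with $a=g_{j-1}$ and $b=g_{j-1}\psi_x$. The linear term has mean zero because $\E_x\varphi_x=0$; its integrability follows from the bounds below. Therefore
\begin{equation}\label{eq:increment}
\E\|g_j\|_2-\E\|g_{j-1}\|_2\le\tfrac12\E_x\,\E\big[g_{j-1}(U)\psi_x^2\big]
\le\tfrac12\big(\E g_{j-1}(U)^2\big)^{1/2}\,\E_x\big(\E\psi_x^4\big)^{1/2}.
\end{equation}
The inner expectations are under the joint law of $(U,D_{j-1})$. By Jensen's inequality and \eqref{eq:cube},
\[
\E g_{j-1}(U)^2=\E\int g_{j-1}^3\,d\gamma\le2 .
\]

To bound $\psi_x$, condition further on $\B$ and on all leaves not below $v_j$. By \eqref{eq:nu}, these observations and $U$ explain a variance
\[
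s\le\rho^{2\ell}\tau+\rho^2\chi\bar q=(\lambda^\ell+\rho^2\chi)\bar q\le2\tau/L
\]
of $W_{v_j}$, for small $\epsilon$. The resulting conditional expectation of $\varphi_x(W_{v_j})$ is $\OU_s\varphi_x$ evaluated at a standard Gaussian vector. The function $\varphi_x$ is even and has mean zero, so it contains only Hermite degrees $k\ge2$. Using Jensen's inequality, Nelson's inequality and \eqref{eq:hyper},
\[
(\E\psi_x^4)^{1/2}\le\|\OU_{3s}\varphi_x\|_2^2\le\Big(\frac{18}L\Big)^2\|\OU_{\tau/3}\varphi_x\|_2^2
\le\frac{324}{L^2}\big(\|\OU_\tau(1+\varphi_x)\|_2-1\big).
\]
The last bracket has mean $\Phi_h$. Summing \eqref{eq:increment} over $j$ gives $\Phi_{h+\ell}\le230\,\Phi_h/L\le\Phi_h/2$.

Thus $\Phi_h\to0$. By \eqref{eq:hyper}, $\sum_{k\ge1}(\tau/3)^kw_{h,k}\le\Phi_h$, so $w_{h,k}\to0$ for each $k\ge1$. By \eqref{eq:hermite} and dominated convergence, $I_h(N)\le\E\|f_h-1\|_2^2=\sum_{k\ge1}w_{h,k}\to0$. \qed

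\section{Proof of Theorem \ref{thm:decoder}}\label{app:decoder}

We work in the model with leaf quality $q$. In the \emph{critical regime}, $\epsilon\downarrow0$ and $N=\kappa N_*$ with $1\le\kappa\le5$. All estimates are uniform in $\kappa$ and in the heights of the vertices. Implied constants may depend on $d$, $L$ and the other fixed parameters.

\subsection{Inner products of local estimates}

A \emph{local direction} at $i$ is a unit vector $\zeta_i$ that is a function of $y_i$ and commutes with orthogonal maps of $\mathbb R^N$. An example is $\mu_i=M_i/|M_i|$. The \emph{accuracy} of $\zeta_i$ is $\alpha(\zeta_i)=\ip{\zeta_i}{\mu_i}$. A \emph{local event} at $i$ is an event determined by $y_i$ and invariant under those maps.

\begin{lem}\label{lem:gram}
Let $\zeta_i$ be local directions, with accuracies $\alpha_i$, at up to $L^2$ distinct vertices of equal height. Put
\[
\Gamma^2=\sum_{i<j}\big(\ip{\zeta_i}{\zeta_j}-J_{ij}\alpha_i\alpha_j\big)^2 .
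\]
The following statements hold uniformly in the choice of directions, for each fixed $c>0$.

(1) In the critical regime, $\PP(\Gamma\ge cq/\sqrt d)\le\epsilon^{\kappa c^2-o(1)}$ and $\|\Gamma\|_2=o(\epsilon)$.

(2) In the critical regime there is $c'>0$ such that $\PP(\Gamma\ge cq,\ \mathcal E)\le\epsilon^{c'}\PP(\mathcal E)+\epsilon^{10}$ for every local event $\mathcal E$ at one of the vertices.

(3) For fixed $\rho$ and $N\to\infty$, $\Gamma\to0$ in probability.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:basic}(2), the arrays $y_i$ are independent given $(M_i)$, and the conditional law of $y_i$ is invariant under orthogonal maps that fix $M_i$. Hence
\[
\zeta_i=\alpha_i\mu_i+\sqrt{1-\alpha_i^2}\,\xi_i,
\]
where, given $(M_i)$, $(\alpha_i)$ and $1_{\mathcal E}$, the $\xi_i$ are independent uniform unit vectors in $\mu_i^\perp$. We may realize $\xi_i$ as the normalized projection of a vector $G_i\sim\gamma$, with the $G_i$ independent of each other and of these variables.

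Let $\Delta$ list the centered inner products $(\ip V{V'}-\E\ip V{V'})/N$, for $V\in\{M_i,G_i\}$, $V'\in\{M_j,G_j\}$ and $i<j$. Put $t_N=N^{-1/2}\log N$. Outside an event of probability $N^{-\omega(1)}$, every entry of the empirical covariance matrix of the vectors $M_i,G_i$ is within $t_N$ of its mean. In that case
\[
\sqrt N\,\zeta_i=\big(\alpha_i+O(t_N)\big)M_i+\Big(\sqrt{1-\alpha_i^2}+O(t_N)\Big)G_i .
\]
Since $(\alpha_i,\sqrt{1-\alpha_i^2})$ is a unit vector, it follows that
\begin{equation}\label{eq:gram}
\Gamma\le|\Delta|+O\big(t_N(q+t_N)\big).
\end{equation}
This proves (3). In the critical regime the error term in \eqref{eq:gram} is $o(\epsilon)$.

The vector $\Delta$ has bounded dimension. It is an average of $N$ independent centered vectors with covariance $I+O(\epsilon)$ and a uniformly bounded exponential moment. For a unit vector $w$ and $x$ of order $\epsilon$, the Chernoff bound gives
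\[
\PP(\ip w\Delta\ge x)\le\exp\big(-(1-O(\epsilon))Nx^2/2\big).
\]
A union bound over an arbitrarily fine fixed net of vectors $w$, together with \eqref{eq:Nstar}, gives the tail estimate in (1). Since $\Gamma$ is bounded, using this estimate with one large $c$ and one arbitrarily small $c$ gives $\|\Gamma\|_2=o(\epsilon)$.

For (2), let $\mathcal E$ be local at $i$. Given $M_i$, it is independent of $\Delta$. Fix $M_i$ with $\big||M_i|^2/N-1\big|\le t_N$, and write each $M_j$ as $J_{ij}M_i$ plus a vector independent of $M_i$. Each coordinate of $\Delta$ is then a sum of at most three terms: a constant $O(qt_N)$, a centered Gaussian of variance $O(1/N)$, and a centered average of $N$ independent products of Gaussians. So $|\Delta|\ge cq/2$ has conditional probability $O(e^{-c''Nq^2})\le\epsilon^{c'}$, for suitable $c',c''>0$. Now use \eqref{eq:gram}.
\end{proof}

\begin{lem}\label{lem:merge}
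Let $i$ range over the $L^b$ descendants of $v$ that are $b$ levels below it, where $b\in\{1,2\}$. Suppose each $z_i$ is selected, in any manner, from a list of local directions at $i$ of bounded length. For signs $\sigma$, let $z^\sigma$ be the unit vector along $\sum_i\sigma_iz_i$, and put
\[
s_i=\sigma_i\alpha(z_i),\qquad \bar s=L^{-b}\sum_is_i,\qquad \beta=\lambda^{b\ell}-1,\qquad \beta_s=L^{-b}\sum_{i\ne j}J_{ij}s_is_j .
\]
Then
\[
\max_\sigma\Big|\ip{z^\sigma}{\mu_v}-\bar s\sqrt{\frac{1+\beta}{1+\beta_s}}\Big|
\]
has $L^2$ norm $o(\epsilon)$ in the critical regime, and $o(1)$ for fixed $\rho$ as $N\to\infty$.
\end{lem}

\begin{proof}
At quality $q$, the sum of the $M_i$ has variance $(d\lambda)^{b\ell}$ per coordinate. So $\sum_{j\ne i}J_{ij}=\beta$. Apply Lemma~\ref{lem:gram} to all members of the lists and to the directions $\mu_i$. Up to errors of the stated size,
\[
\Big\langle\sum_i\sigma_iz_i,\sum_i\mu_i\Big\rangle=L^b\bar s(1+\beta),\quad
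\Big|\sum_i\sigma_iz_i\Big|^2=L^b(1+\beta_s),\quad
\Big|\sum_i\mu_i\Big|^2=L^b(1+\beta).
\]
The vector $\mu_v$ points along $\sum_i|M_i|\mu_i$, and $|M_i|/\sqrt N-1$ has $L^2$ norm $O(N^{-1/2})$. This is $o(\epsilon)$ in the critical regime. Finally $1+\beta_s\ge1-q$, because the matrix $(q\rho^{\mathrm{dist}(i,j)})$ is positive semidefinite. The cosine is thus a bounded function that is Lipschitz near the displayed values, and the claim follows.
\end{proof}

We also need a covariance bound. By Lemma~\ref{lem:basic}(2) and the Hermite expansion, functions of $y_i$ and $y_j$ have correlation at most $J_{ij}$. So if the same function $F$ is applied at the $L$ children of a vertex,
\begin{equation}\label{eq:var}
\Var\Big(\frac1L\sum_uF(y_u)\Big)\le\frac{\lambda^\ell}L\Var F(y_u)=\rho^{2\ell}\Var F(y_u).
\end{equation}

\subsection{One decoding step}

Up to sign, the vectors of the decoder do not depend on $\B$. For the analysis we orient each $z_u$ so that $\alpha(z_u)\ge0$. At an internal vertex $u$, the \emph{candidates} are the oriented unit vectors along the $2^L$ signed sums of the list of $u$. Let $\tilde z_u$ be the candidate in which all signs are positive. At a leaf, the only candidate is $\tilde z_u=\mu_u$. Candidates are local directions. The vector $z_u$ is one of them, but its selection uses data outside the subtree of $u$.

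These definitions are unambiguous almost surely. The joint law of disjoint arrays is absolutely continuous with respect to the product law, under which local directions are independent and uniform. This rules out ties other than a global sign, and zero sums. Also, given the directions of the leaves, $\ip{z_u}{M_u}$ is a nonzero linear function of their lengths.

Choose $\theta\in(0,\delta/20)$ and $L\ge4$ so that
\[
c_1=(1-3\theta)^2\sqrt{1-1/L}\quad\text{satisfies}\quad(1+\delta)c_1^2>1 .
\]
Put $\eta=\theta/(12L)$ and $c_0=\eta^2L^{-6}$. Call a vector \emph{bad} if its accuracy is below $1-3\theta$. For $v$ of level at least $2$, let $\Gamma_v$ be the maximum of $\Gamma$ over all choices of candidates at its grandchildren.

\begin{lem}\label{lem:step}
(1) If $\Gamma_v<c_1q/\sqrt d$ and no input of $v$ is bad, then $z_u=\tilde z_u$ for every child $u$.

(2) If $\Gamma_v<c_0q$, then all inputs of accuracy at least $\eta$ receive the same sign.
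\end{lem}

\begin{proof}
Let $A$ be the set of inputs with $\sigma_i=-1$, and let $\mathsf E(A)=\sum_{i\in A,j\notin A}J_{ij}^2$. Comparing $\sigma$ with the all-positive choice in \eqref{eq:objective} gives $\sum_{i\in A,j\notin A}J_{ij}\ip{z_i}{z_j}\le0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cut}
\sum_{i\in A,\,j\notin A}J_{ij}^2\,\alpha(z_i)\alpha(z_j)\le\Gamma_v\sqrt{\mathsf E(A)} .
\end{equation}
All terms on the left are nonnegative, $J_{ij}\ge qL^{-2}$, and $\mathsf E(A)\le L^4q^2$. This proves (2).

For (1), suppose $A$ splits the inputs that belong to some child $u$. Return to the $d$-ary tree, and call the $d^k$ inputs below a vertex $k$ layers above the inputs a \emph{$k$-block}. If the smallest block containing $i$ and $j$ is a $k$-block, then
\[
J_{ij}^2\ge q^2d^{-2k}\ge q^2(1-d^{-2})\sum_{k'=k}^{2\ell}d^{-2k'} .
\]
Writing $x_C=|A\cap C|/|C|$, we obtain
\[
\mathsf E(A)\ge q^2(1-d^{-2})\sum_{\text{blocks }C}x_C(1-x_C).
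\]
Take a minimal split block below $u$, say a $k$-block with $k\le\ell$. It has at least $d^{k-1}$ inputs on each side of the cut. For $1\le j\le\ell+1$, the $(k-1+j)$-block containing it therefore has $d^{-j}\le x_C\le1-d^{-j}$. Since $(1-d^{-2})\sum_{j\ge1}d^{-j}(1-d^{-j})=1/d$ and $\sum_{j>\ell+1}d^{-j}\le1/(dL)$,
\[
\mathsf E(A)\ge(1-1/L)\,q^2/d .
\]
With no bad input, \eqref{eq:cut} now gives $\Gamma_v\ge(1-3\theta)^2\sqrt{\mathsf E(A)}\ge c_1q/\sqrt d$, a contradiction.
\end{proof}

\subsection{Induction over the levels}

Fix $\kappa'$ with $1<\kappa'<\min\{2,(1+\delta)c_1^2\}$ and put $x=\epsilon^{\kappa'}$. Thus $\epsilon^2\ll x\ll\epsilon$. Let $\mathcal B_v$ be the event that the list of $v$ contains a bad vector. It is empty at levels $0$ and $1$. We prove that, for small $\epsilon$, every vertex satisfies
\begin{equation}\label{eq:ind}
\E\alpha(\tilde z_v)\ge1-\theta,\qquad \Var\alpha(\tilde z_v)\le x,\qquad \PP(\mathcal B_v)\le2Lx/\theta^2 .
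\end{equation}
This holds at the leaves. Assume that it holds below $v$, and define
\[
\Omega_v=\{\Gamma_v\ge c_1q/\sqrt d\},\quad \Omega'_v=\{\Gamma_v\ge c_0q\},\quad
\mathcal B_v^*=\bigcup_{u\text{ child of }v}\mathcal B_u,\quad
\mathcal H_v=\Omega_v\cup(\Omega'_v\cap\mathcal B_v^*).
\]
At level $1$ no decision is made and $z_u=\tilde z_u$; there we take these events to be empty.

\emph{Step 1: large errors are rare.} Lemma~\ref{lem:gram}(1) and a union bound over the candidates give $\PP(\Omega_v)=o(x)$ at every vertex. By Lemma~\ref{lem:step}(1) applied at a child $u$,
\[
\mathcal B_u\subseteq\Omega_u\cup\bigcup_{i\text{ child of }u}\mathcal E_i,\qquad
\mathcal E_i=\mathcal B_i\cup\{\tilde z_i\text{ is bad}\}.
\]
The event $\mathcal E_i$ is local at the grandchild $i$. It has probability $O(x)$, by \eqref{eq:ind} and Chebyshev's inequality. Lemma~\ref{lem:gram}(2) gives $\PP(\Omega'_v\cap\mathcal E_i)=o(x)$. Hence $\PP(\mathcal H_v)=o(x)$.

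\emph{Step 2: all other errors are small.} Outside $\mathcal H_v\cup\mathcal B_v^*$ we have $z_u=\tilde z_u$. On $\mathcal B_v^*\setminus\mathcal H_v$, Lemma~\ref{lem:step}(2) applies. The square root in Lemma~\ref{lem:merge} is $1+O(\epsilon)$, so
\begin{equation}\label{eq:loss}
|\alpha(z_u)-\alpha(\tilde z_u)|\le1_{\mathcal H_v}+2\eta\,1_{\mathcal B_v^*}+e_u,\qquad \|e_u\|_2=O(\epsilon).
\end{equation}
Outside $\mathcal H_v$, a bad $z_u$ therefore requires $\alpha(\tilde z_u)<1-2\theta$ or $e_u>\theta/2$. Consequently
\[
\PP(\mathcal B_v)\le o(x)+Lx/\theta^2+O(\epsilon^2)\le2Lx/\theta^2 .
\]

\emph{Step 3: the variance.} Let $\bar\alpha$ be the average of $\alpha(z_u)$ over the children of $v$. By Lemma~\ref{lem:merge}, $\|\alpha(\tilde z_v)-\bar\alpha\|_2=O(\epsilon)$. By \eqref{eq:var} and \eqref{eq:loss}, both $\bar\alpha$ and $\alpha(\tilde z_v)$ have standard deviation at most
\[
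\rho^\ell\sqrt x+2\eta\sqrt{2L^2x/\theta^2}+o(\sqrt x)\le\big(\tfrac12+\tfrac14+o(1)\big)\sqrt x\le\sqrt x .
\]

\emph{Step 4: the mean.} Let $a=\E\alpha(\tilde z_u)\ge1-\theta$. All $z_u$ equal $\tilde z_u$ outside an event of probability $O(x)=o(\epsilon)$, so $\E\bar\alpha=a+o(\epsilon)$. With all signs positive we have $\beta_s\le\beta\bar\alpha$, where $\beta=(1+o(1))\ell\epsilon$. Lemma~\ref{lem:merge} and Step 3 give
\[
\E\alpha(\tilde z_v)\ge\E\Big[\bar\alpha\sqrt{\frac{1+\beta}{1+\beta\bar\alpha}}\Big]-o(\epsilon)
=a+\frac\beta2a(1-a)+o(\epsilon).
\]
The function $a+\beta a(1-a)/2$ is increasing on $[0,1]$. So the right side is at least $1-\theta+\beta\theta(1-\theta)/2-o(\epsilon)$, which exceeds $1-\theta$. This proves \eqref{eq:ind}.

At the root, $\Omega'_o\cup\mathcal B_o^*$ has probability $o(1)$. Outside this event no input is bad and all inputs receive the same sign. Lemma~\ref{lem:merge} with $b=2$ gives $\E|\ip\zeta{\mu_o}|\ge1-3\theta-o(1)$. Since $\E[W_o|y_o]=\sqrt q\,M_o$ and $\E\big||M_o|-\sqrt N\big|=O(1)$,
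\begin{equation}\label{eq:last}
\E|\ip\zeta{W_o}|\ge\sqrt q\,\big(\sqrt N\,\E|\ip\zeta{\mu_o}|-O(1)\big).
\end{equation}
This is at least $(1-\delta/4)\sqrt{Nq}$ for small $\epsilon$. \qed

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

If $d\rho^2\le1$, then $q_h\to0$, and so $I(N)\le I^\circ(N)=0$.

Let $d\rho^2>1$ be fixed, and work at leaf quality $q$. Here a simpler decoder suffices. Each vertex $v$ maximizes \eqref{eq:objective} over the vectors $z_u$ of its $L$ children, and lets $z_v$ be the unit vector along their signed sum. Once oriented, $z_v$ is a local direction. We show by induction that $\E\alpha(z_v)\ge1/2$, which holds at the leaves.

Let $\bar\alpha$ be the average accuracy of the children. By \eqref{eq:var}, $\Var\bar\alpha\le\rho^{2\ell}$. As $\ell\to\infty$, this bound tends to zero and $\beta=\lambda^\ell-1$ tends to infinity. The function $F(t)=t\sqrt{(1+\beta)/(1+\beta t)}$ then tends to $\sqrt t$ uniformly on $[0,1]$. So we can fix $\ell$ such that $\E\bar\alpha\ge1/2$ implies $\E F(\bar\alpha)\ge2/3$.

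Fix a small $\eta>0$ and let $N\to\infty$. By Lemma~\ref{lem:gram}(3) and the proof of Lemma~\ref{lem:step}(2), all children of accuracy at least $\eta$ receive the same sign with probability tending to one, uniformly in the level. After a global sign change, each $s_u$ in Lemma~\ref{lem:merge} is then within $2\eta$ of $\alpha(z_u)$. The formula in that lemma is uniformly continuous in $s$, and is at least $F(\bar\alpha)$ when $s_u=\alpha(z_u)$ for all $u$. Taking $\eta$ small and then $N$ large gives $\E\alpha(z_v)\ge3/5$, which completes the induction.

By \eqref{eq:last} and \eqref{eq:info}, $I(N)\ge Nq/10-\log2>0$ for all large $N$. \qed

\end{document}
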